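# Approximately Submodular Routing Costs in Low Dimension Are Approximately Tree Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a shortest closed route from a depot through a set of sites is submodular when the network is a tree. Guarantees for submodular maximization under routing constraints relax this property to α-submodularity. We ask how far beyond trees the relaxation reaches.

For symmetric travel costs of doubling dimension D and arbitrary nonnegative visit costs, we prove that an α-submodular routing cost is within a factor 2^{O(D)}/α of the routing cost of a single auxiliary tree. The bound holds for all sets of sites at once and does not depend on their number. More generally, if the cost has any monotone α-submodular ψ-approximation, then some tree achieves the factor 2^{O(D)}(ψ/α) log(2ψ). These are existence results.

The dependence on α is optimal. Some restriction on the metric is also necessary: for every α < 1/2, there are α-submodular routing costs on n sites that are a factor Ω(log log n) from every submodular function. Finally, in any metric, the routing cost is exactly submodular if and only if the metric is Kalmanson.

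## Introduction

A robot that takes measurements, or an agent who visits households, must choose a valuable set of sites that can be toured within a budget. The value is often submodular, but the cost of the tour usually is not. Zhang and Vorobeychik (2016) start from the fact that routing costs on trees are submodular, and weaken this property to *α-submodularity*: the marginal cost of a site can grow by a factor of at most 1/α as other sites are added. Their guarantee for the generalized cost-benefit algorithm assumes this of the optimal cost c, and also of the ψ-approximation ĉ that the algorithm evaluates.

Which routing networks satisfy these assumptions? The definition makes no reference to trees, and ĉ need not be the length of any route. One might therefore expect the assumptions to cover costs quite unlike those of trees.

We show that in bounded dimension, for example for sites in the Euclidean plane, they do not. Any α-submodular approximation of the routing cost can be replaced by the routing cost of one tree, with a loss that depends only on α, ψ and the dimension. In particular, one tree is nearly the best of all submodular approximations, on every such instance.

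For symmetric travel costs and closed routes from a fixed depot, our contributions are:

1. a proof that, in doubling dimension D, a monotone α-submodular ψ-approximation implies a tree approximation with factor 2^{O(D)}(ψ/α) log(2ψ) (Theorem 1);
2. a characterization of the case α = 1 in all metrics, which can be tested in polynomial time (Theorem 2);
3. a lower bound ψ/α = Ω(log n) on the Euclidean grid, which also shows that the factor 1/α in Theorem 1 is optimal (Theorem 3);
4. high-dimensional examples showing that, for every α < 1/2, no bound depending on α alone is possible (Theorem 4).

## Related Work

Iyer and Bilmes (2013) study submodular maximization under a submodular cost constraint, and Zhang and Vorobeychik (2016) extend this setting to α-submodular costs. Exact submodularity of tour costs has a longer history. Herer and Penn (1995) characterize the graphs on which it holds for all edge lengths. For fixed distances, Okamoto (2004) proves that the Kalmanson conditions are sufficient. Theorem 2 supplies the converse, which we have not found in the literature. Koh and Sanità (2019) characterize the submodular instances of the related spanning tree game.

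The closest work is that of Böhm et al. (2023) on the *submodularity gap*, the best factor within which a cost can be approximated by a submodular function. Averaging over the random trees of Fakcharoenphol, Rao, and Talwar (2003) bounds the gap of Steiner tree and tour costs by O(log n), as Gupta, Nagarajan, and Ravi (2010) observed for Steiner trees. Böhm et al. prove a matching lower bound on diamond graphs. Mixtures of trees are thus optimal in the worst case. This leaves open whether trees are competitive on an instance whose gap is small. Theorem 1 shows that they are in bounded dimension, with one tree in place of a mixture, and against approximately submodular competitors.

For a single tree, the universal Steiner trees of Jia et al. (2005) give a factor O(log n) in doubling metrics. Bounds independent of n are known for mixtures of trees on snowflakes of finite-dimensional spaces (Gartland 2024; Aliaga and Medina 2026). Snowflakes are one source of α-submodular costs (Lemma 4), but Theorem 1 assumes no such structure.

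Several of our tools are borrowed. Böhm et al., building on the instances of Imase and Waxman (1991), compare the cost of a union of routes with the sum of their increments. We apply this comparison to an arbitrary distribution of routes, and Theorem 3 adapts their summation to a grid. We also use net trees (Har-Peled and Mendel 2006), Whitney decompositions, greedy selection of balls in the style of Mettu and Plaxton (2003), and a minimax argument as in Alon et al. (1995).

## Problem Statement

Let V be a set of n sites, let r ∉ V be a depot, and let d be a metric on U = V ∪ {r}. For S ⊆ V, let c_R(S) be the length of a shortest closed tour through S ∪ {r}. Given visit costs c_x ≥ 0, the routing cost is

$$c(S)=c_R(S)+\sum_{x\in S}c_x .$$

Both c_R and c are monotone and subadditive. Set functions ignore r when it appears in their argument. We write g(X|A) = g(A ∪ X) − g(A). Logarithms are to base 2.

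**Definition 1.** For 0 < α ≤ 1, a set function g is *α-submodular* if it is monotone and g(x|A) ≥ α g(x|B) whenever A ⊆ B and x ∉ B. It is a *ψ-approximation* of c if c ≤ g ≤ ψc.

**Definition 2.** Take a rooted tree with nonnegative edge weights whose vertices include V. Its *tree cost* T(S) is the total weight of the union of the paths from the root to the sites in S.

A tree cost is submodular, and it is the routing cost on the same tree with its weights halved. The tree is auxiliary. It may have extra vertices, and its pairwise distances need not approximate d.

Let sg(c) be the least ψ for which c has a submodular ψ-approximation. Requiring monotonicity does not change this value, because g can be replaced by S ↦ min_{A⊇S} g(A). Let tg(c) be the least ψ for which some tree cost is a ψ-approximation. Then sg(c) ≤ tg(c), and our goal is a bound in the other direction.

**Definition 3.** The metric has *doubling dimension at most D* if every ball can be covered by 2^D balls of half its radius.

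We take D ≥ 2 throughout. We use only the following standard consequence, which passes to subspaces: for 0 < σ ≤ 2R,

$$\text{a ball of radius }R\text{ contains at most }(4R/\sigma)^D\text{ points at pairwise distance}\ge\sigma. \tag{1}$$

Four elementary facts used below are collected as Lemma 5 in the appendix.

## Tree Construction

We first treat c_R, and restore visit costs in the proof of Theorem 1. The shape of the tree is fixed by the metric, and only its weights have to be chosen.

Take ρ₀ larger than the diameter of U, and put ρ_i = 2^{−i}ρ₀. Choose L so that 64ρ_L is less than the smallest distance between distinct points. Choose nested sets {r} = N₀ ⊆ … ⊆ N_L = U, where N_i is a maximal set with pairwise distances at least ρ_i.

A *cell* is a pair Q = (i, z) with z ∈ N_i. Its center is z_Q = z and its scale is ρ_Q = ρ_i. For i ≥ 1, its parent is a cell (i−1, z′) with d(z, z′) ≤ ρ_{i−1}. We identify the site x with the leaf (L, x). The centers of all descendants of Q lie within 2ρ_Q of z_Q.

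A set S *hits* Q if it contains a site in the subtree of Q. Placing a weight y_Q ≥ 0 on the edge above each non-root cell gives the tree cost

$$T_y(S)=\sum_{Q\text{ hit by }S}y_Q .$$

We derive weights from a *schedule*, which is a map τ from U to the nonnegative integers that vanishes exactly at r. Write

$$\Gamma_t=\{z:\tau(z)\le t\},\qquad \tau(Q)=\min\{\tau(z):d(z,z_Q)\le 32\rho_Q\}.$$

In our application, Γ_t will pass near every place that a random route visits with probability at least 2^{−t}.

For t ≥ 1, call Q *t-clear* if d(z_Q, Γ_{t−1}) > 64ρ_Q. The children of a t-clear cell are t-clear, and the root is never t-clear. Let W_t be the set of t-clear cells whose parent is not t-clear. Then

$$64\rho_Q<d(z_Q,\Gamma_{t-1})\le130\rho_Q\qquad\text{for }Q\in W_t. \tag{2}$$

Below, MST denotes the length of a minimum spanning tree, with MST(∅) = 0.

> **Algorithm 1: Weights from a schedule.**
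>
> 1. For each t and each Q ∈ W_t, put X_{t,Q} = {z ∈ Γ_t : d(z, z_Q) ≤ 3ρ_Q}.
> 2. For each Q in W = ⋃_t W_t, put X_Q = ⋃_{t: Q∈W_t} X_{t,Q}.
> 3. Return y_Q = 2(MST(X_Q) + 263ρ_Q) for Q ∈ W, and y_Q = 0 otherwise.

If X_{t,Q} is nonempty, then Q is not t′-clear for any t′ > t. Hence at most one set in the union defining X_Q is nonempty.

## Theoretical Analysis

The first two lemmas hold for every schedule and make no use of submodularity.

**Lemma 1.** *The weights of Algorithm 1 satisfy T_y(S) ≥ c_R(S) for all S ⊆ V.*

*Proof.* To each Q ∈ W we attach a network consisting of a minimum spanning tree on X_Q ∪ {z_Q} and one link from z_Q. To choose the link, let t be the least index with Q ∈ W_t. By (2), some z ∈ Γ_{t−1} lies within 130ρ_Q of z_Q.

If t = 1, then z = r, and we link z_Q to r. Otherwise Q is (t−1)-clear but not in W_{t−1}, so it has a proper ancestor P ∈ W_{t−1}. There are two cases.

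- If ρ_P ≤ 130ρ_Q, link z_Q to z_P.
- If ρ_P > 130ρ_Q, then d(z, z_P) ≤ 3ρ_P, so z ∈ X_P. Link z_Q to z.

The link has length at most 260ρ_Q, so the network of Q has length at most y_Q/2.

Consider the union of the networks of all cells in W that S hits. Every ancestor of a hit cell is hit, so by induction on the level each of these networks is connected to r within the union. For x ∈ S, the leaf x is τ(x)-clear. It therefore lies in the subtree of some Q ∈ W_{τ(x)}, and then x ∈ X_Q. So the union connects S to r. Doubling its edges and shortcutting gives a tour of length at most T_y(S). ∎

**Lemma 2.** *In doubling dimension at most D, the weights of Algorithm 1 satisfy*

$$\sum_Q2^{-\tau(Q)}y_Q\le2^{O(D)}\sum_{t\ge1}2^{-t}c_R(\Gamma_t).$$

The proof is a geometric charging argument, given in the appendix. The next lemma is the central step: it turns approximate submodularity into a cheap schedule.

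**Lemma 3.** *Suppose the doubling dimension is at most D, and c_R has an α-submodular ψ-approximation ĉ. Put b = ⌈D log(64Dψ)⌉. Let S be a random nonempty subset of V that contains each site with positive probability. Then there is a schedule τ such that*

*(i) Pr[S hits Q] ≤ 2^{1−τ(Q)} for every cell Q;*

*(ii) Σ_{t≥1} 2^{−t} c_R(Γ_t) ≤ 32b(ψ/α) E c_R(S).*

*Proof.* For x ∈ V and t ≥ 1, define

$$R_t(x)=\min\{\rho\ge0:\Pr[d(x,S)\le\rho]\ge2^{-t}\}.$$

Scan the sites in nondecreasing order of R_t. Select z if its distance from r and from every previously selected site exceeds 16R_t(z). Let Z_t be the selected set, and put a_t = c_R(Z_t). The selection rule and Lemma 5(i) give

$$d(x,Z_t\cup\{r\})\le16R_t(x)\ \ \text{for all }x\in V,\qquad\sum_{z\in Z_t}R_t(z)\le\frac{a_t}{16}. \tag{3}$$

For large t we have R_t = 0 and Z_t = V. Let τ(x) be the first t with x ∈ Z_t.

Part (i) is trivial if τ(Q) ≤ 1. Otherwise put t = τ(Q) − 1. Then d(z_Q, Γ_t) > 32ρ_Q, so R_t(z_Q) > 2ρ_Q by (3). Hence S hits Q with probability less than 2^{−t}.

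For (ii), let A = Σ_{t≥1} 2^{−t}a_t, which is finite. Since c_R(Γ_t) ≤ a₁ + … + a_t, the sum in (ii) is at most 2A.

To bound A, we mark some points of S. For each t and each z ∈ Z_t, the event d(z, S) ≤ R_t(z) has some probability p ≥ 2^{−t}. When it occurs, toss an independent coin with success probability 2^{−t}/p. On success, the pair (t, z) marks a point of S nearest to z. Thus each pair (t, z) marks a point with probability exactly 2^{−t}.

Let S_t ⊆ S consist of the points marked by pairs (s, z) with s ≤ t, and put S_t = ∅ for t ≤ 0. Now fix t, take 2^t independent copies of the whole experiment, and set

$$F=\bigcup_{k=1}^{2^t}S_t^k,\qquad G=\bigcup_{k=1}^{2^t}S_{t-b}^k .$$

*The set F is expensive.* Let Y consist of those z ∈ Z_t for which (t, z) marks a point in some copy. Each z belongs to Y with probability at least 1 − 1/e > 1/2, so E c_R(Y) ≥ a_t/4 by Lemma 5(iii). A tour of F can be extended to visit Y by detours of total length at most 2Σ_z R_t(z) ≤ a_t/8. Therefore

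$$\mathbb E\,c_R(F)\ge a_t/8. \tag{4}$$

*The set G is cheap.* Let s ≤ t − b. For z ∈ Z_s, let m_z be the number of copies in which (s, z) marks a point, so that E m_z = 2^{t−s}. To visit all these points, tour Z_s and traverse twice, at each z, the tree of Lemma 5(ii). By Jensen's inequality and (3), the expected length is at most

$$a_s+16\sum_{z\in Z_s}R_s(z)\,\mathbb E\,m_z^{1-1/D}\le2a_s\,2^{(t-s)(1-1/D)}.$$

Summing over s gives

$$2^{-t}\,\mathbb E\,c_R(G)\le2\sum_{1\le s\le t-b}2^{-s}a_s\,2^{-(t-s)/D}. \tag{5}$$

*Comparing the two.* By the approximation property and Lemma 5(iv),

$$c_R(F)-\psi c_R(G)\le\hat c(F)-\hat c(G)\le\frac1\alpha\sum_{k=1}^{2^t}\big[\hat c(S_t^k)-\hat c(S_{t-b}^k)\big].$$

Take expectations, divide by 2^t, and apply (4) and (5):

$$\frac{2^{-t}a_t}{8}-2\psi\sum_{1\le s\le t-b}2^{-s}a_s\,2^{-(t-s)/D}\le\frac1\alpha\,\mathbb E\big[\hat c(S_t)-\hat c(S_{t-b})\big].$$

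Now sum over t ≥ 1. Each partial sum on the right telescopes to at most b terms, so the right side totals at most (b/α) E ĉ(S) ≤ (bψ/α) E c_R(S). Since 1 − 2^{−1/D} ≥ 1/(2D), the left side totals

$$A\Big(\frac18-\frac{2\psi\,2^{-b/D}}{1-2^{-1/D}}\Big)\ge A\Big(\frac18-4D\psi\,2^{-b/D}\Big)\ge\frac{A}{16}.$$

Thus A ≤ 16b(ψ/α) E c_R(S), which proves (ii). ∎

**Theorem 1.** *Let d have doubling dimension at most D, and let the visit costs be nonnegative. If c has an α-submodular ψ-approximation, then*

$$\operatorname{tg}(c)\le2^{O(D)}\,\frac{\psi}{\alpha}\,\log(2\psi).$$

*Proof.* Suppose first that all visit costs are zero. Let 𝒴 be the compact convex set of weight vectors with 0 ≤ y_Q ≤ c_R(V) and T_y ≥ c_R. Capping weights at c_R(V) preserves the inequality T_y ≥ c_R.

By Lemmas 1–3, there is a number Λ = 2^{O(D)}(ψ/α) log(2ψ) such that every distribution of full support on the nonempty subsets of V satisfies

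$$\min_{y\in\mathcal Y}\ \mathbb E\big[T_y(S)-\Lambda c_R(S)\big]\le0 .$$

By continuity, this holds for every distribution on nonempty subsets. The expression is affine in y and in the distribution. The minimax theorem therefore gives one y ∈ 𝒴 with T_y(S) ≤ Λc_R(S) for all S.

Now allow visit costs. Scan the sites in nondecreasing order of c_x. Keep x if its distance from r and from every previously kept site exceeds c_x. Let N be the kept set. Every site x has a point φ(x) ∈ N ∪ {r} with d(x, φ(x)) ≤ c_x.

For S ⊆ N, Lemma 5(i) gives Σ_{x∈S} c_x ≤ c_R(S). Thus the given approximation, restricted to N, is an α-submodular 2ψ-approximation of c_R. The first part gives a tree cost T₀ on N with c_R ≤ T₀ ≤ Λ′c_R, where Λ′ = 2^{O(D)}(ψ/α) log(2ψ).

Attach each site x as a new leaf at the position of φ(x), with edge weight 3c_x. The resulting tree cost is

$$T(S)=T_0(\varphi(S))+3\sum_{x\in S}c_x .$$

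Detours show that |c_R(S) − c_R(φ(S))| ≤ 2Σ_{x∈S} c_x. It follows that c ≤ T ≤ (2Λ′ + 3)c. ∎

Taking first ψ = 1 and then α = 1 gives the two main consequences.

**Corollary 1.** *In doubling dimension at most D, an α-submodular routing cost satisfies tg(c) ≤ 2^{O(D)}/α. Every routing cost in that dimension satisfies*

$$\operatorname{sg}(c)\le\operatorname{tg}(c)\le2^{O(D)}\operatorname{sg}(c)\log(2\operatorname{sg}(c)).$$

Consequently, when the assumptions of Zhang and Vorobeychik hold in dimension D, there is one tree cost T with

$$\{S:T(S)\le B\}\subseteq\{S:c(S)\le B\}\subseteq\{S:T(S)\le2^{O(D)}B/\alpha\}$$

for every budget B.

The case α = 1 can be described exactly, in any dimension. A metric is *Kalmanson* if its points can be numbered v₀, …, v_n so that, with d_{ij} = d(v_i, v_j),

$$d_{ik}+d_{jl}\ge\max\{d_{ij}+d_{kl},\ d_{il}+d_{jk}\}\qquad\text{for all }i<j<k<l.$$

The existence of such a numbering can be decided in polynomial time (Deineko, Rudolf, and Woeginger 1998).

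**Theorem 2.** *The routing cost c is submodular if and only if (U, d) is Kalmanson. In particular, submodularity does not depend on which point is the depot.*

*Proof.* Visit costs are additive, so we may ignore them. The Kalmanson conditions are invariant under cyclic shifts, so the depot can be numbered first. Okamoto (2004) proves that c_R is then submodular.

Conversely, suppose c_R is submodular. Take an optimal tour for A ∪ {x}, where x ∉ A, and let u and w be the neighbors of x on it. Put δ = d(u,x) + d(x,w) − d(u,w). Inserting x between u and w in the tour of {r, u, w} gives

$$c_R(x|A)\le c_R(x|\{u,w\})\le\delta .$$

Skipping x thus leaves a tour of length c_R(A ∪ {x}) − δ ≤ c_R(A), which must be optimal. By induction, an optimal tour r = v₀, v₁, …, v_n of V restricts to an optimal tour of every subset.

Let i < j < k < l. Exchanging v_j and v_k cannot shorten the restricted tour of {r, v_i, v_j, v_k, v_l}. Hence d_{ij} + d_{kl} ≤ d_{ik} + d_{jl}. Moreover, the inequality c_R(v_k|{v_i, v_l}) ≥ c_R(v_k|{v_i, v_j, v_l}) now reads

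$$d_{ik}+d_{kl}-d_{il}\ge d_{jk}+d_{kl}-d_{jl},$$

which is the other Kalmanson inequality. ∎

## Lower Bounds

We test Theorem 1 on two families of instances, both without visit costs. They use the fact that a concave power of distance always produces an approximately submodular cost.

**Lemma 4.** *Let d = d₀^θ, where d₀ is any metric and 0 < θ < 1. Then the routing cost is (1 − 2^{θ−1})-submodular.*

*Proof.* Let A ⊆ B and x ∉ B. In an optimal tour for A ∪ {x}, let u ≤ v be the d₀-distances from x to its two neighbors. Skipping x shows that

$$c_R(x|A)\ge u^\theta+v^\theta-(u+v)^\theta\ge(2-2^\theta)u^\theta\ge(2-2^\theta)\,d(x,A\cup\{r\}).$$

The second inequality holds because v^θ − (u+v)^θ increases with v. On the other hand, a detour gives c_R(x|B) ≤ 2d(x, A ∪ {r}). Adding c_x to both marginals preserves the resulting inequality. ∎

### Case Study 1: The Euclidean Grid

**Theorem 3.** *(a) Let V = {1, …, 2^k}², with k ≥ 1, Euclidean distances and the depot at the origin. Every α-submodular ψ-approximation of c has ψ/α ≥ k/27.*

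*(b) For every 0 < α ≤ 1/4, there is an α-submodular routing cost, on a metric of doubling dimension O(1), with sg(c) = Ω(1/α).*

*Proof.* (a) Put m = 2^k. For 0 ≤ i, j ≤ k, let F(i,j) be the average value of the approximation on

$$\{(u,v)\in V:\ u\equiv u_0 \ (\mathrm{mod}\ 2^{k-i}),\ \ v\equiv v_0\ (\mathrm{mod}\ 2^{k-j})\},$$

where (u₀, v₀) is uniform in V. This set has 2^i columns and 2^j rows. Applying Lemma 5(iv) row by row, and then column by column, gives

$$F(i+1,i)-F(i,i)\le\frac{2^i}{\alpha}\big[F(i+1,0)-F(i,0)\big],$$

$$F(i+1,i+1)-F(i+1,i)\le\frac{2^{i+1}}{\alpha}\big[F(0,i+1)-F(0,i)\big].$$

Add these inequalities, multiply by 2^{−i−1}, and sum over 0 ≤ i < k. This yields

$$\sum_{i=1}^k2^{-i-1}F(i,i)\le\frac{F(0,0)}2+\frac{F(k,0)+F(0,k)}\alpha .$$

A subset of one row or column has routing cost at most 4m, so the right side is at most 10mψ/α. For i ≥ 1 we have F(i,i) ≥ (4^i − 1)m/2^i ≥ (3/4)2^i m, so the left side is at least 3km/8. This proves (a).

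(b) Take k = ⌊1/(2α)⌋ − 1, and raise the distances in (a) to the power θ = 1 − 1/(k+1). Since θ ≥ 1/2, the doubling dimension remains O(1). By Lemma 4 the new cost is α-submodular, because

$$1-2^{-1/(k+1)}\ge\frac{1}{2k+2}\ge\alpha.$$

The original distances lie in [1, 2^{k+1}], so each shrinks by a factor of at most 2. Doubling a submodular ψ-approximation of the new cost therefore gives a 2ψ-approximation of the old one. By (a), ψ ≥ k/54. ∎

Part (a) matches the general O(log n) upper bound. So the worst-case submodularity gap already occurs in the Euclidean plane.

### Case Study 2: The Hypercube

**Theorem 4.** *Fix 0 < α < 1/2. For infinitely many n, there is an α-submodular routing cost on n sites with sg(c) = Ω(log log n). The implied constant depends on α.*

*Proof.* Choose θ ∈ (0,1) with 1 − 2^{θ−1} ≥ α, and let m be large. Take V = {0,1}^m with Hamming distance, add a depot at distance m from every site, and raise all distances to the power θ. By Lemma 4 the cost is α-submodular. Put Δ = m^θ and κ = ⌊log Δ⌋.

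Let g be a monotone submodular ψ-approximation. By averaging, assume that g is invariant under the symmetries of the cube. Its value on a subcube then depends only on the dimension of that subcube.

A κ-dimensional subcube has routing cost at most 2Δ + 2^κ ≤ 3Δ. So for some k < κ, passing from dimension k to k + 1 increases g by at most λ = 3ψΔ/κ. Put q = m − k ≥ m/2, and define

$$h(X)=g(X\times\{0,1\}^k)\qquad\text{for }X\subseteq\mathbb F_2^q.$$

The function h is monotone, submodular and translation invariant. It satisfies h({0}) ≤ 3ψΔ, and h(e_i|{0}) ≤ λ for each unit vector e_i.

Take a uniformly random q × j binary matrix. Let C_{j,i} be its image after all rows beyond the i-th have been set to zero. Define

$$G(j,i)=\mathbb E\,h(C_{j,i}),\qquad P(j,i)=\mathbb E\,h(C_{j,i-1}+e_i\mid C_{j,i-1}).$$

Then P ≥ 0 and P(0,i) ≤ λ. We claim that for i, j ≥ 1,

$$G(j,i)-G(j,i-1)\le2P(j-1,i)-P(j,i). \tag{6}$$

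Condition on row i being a given nonzero linear form. Let X and X′ be the images of its kernel and of the other coset, under the matrix truncated after row i − 1. Then X is distributed as C_{j−1,i−1}, the set X′ is a translate of X, and X ∪ X′ = C_{j,i−1}.

Put Y = X + e_i and Y′ = X′ + e_i, so that C_{j,i} = X ∪ Y′. Translation invariance gives h(Y ∪ Y′) = h(C_{j,i−1}) and h(X|Y) = h(Y|X) = h(Y′|X′). By submodularity,

$$\begin{aligned}
h(X\cup Y')-h(Y\cup Y')&=h(X|Y\cup Y')-h(Y|X\cup Y')\\
&\le h(X|Y)-h(Y|X\cup X'\cup Y')\\
&=h(Y|X)+h(Y'|X\cup X')-h(Y\cup Y'|X\cup X')\\
&\le2h(Y|X)-h(Y\cup Y'|X\cup X').
\end{aligned}$$

The last expression is nonnegative, again by submodularity, and its conditional expectation is 2P(j−1,i) − P(j,i). If row i is zero, then C_{j,i} = C_{j,i−1}. This proves (6).

Put J = ⌊q/8⌋. Multiply (6) by 2^{−j} and sum over 1 ≤ j ≤ J and 1 ≤ i ≤ q. The left side telescopes in i and the right side in j, so

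$$\sum_{j=1}^J2^{-j}G(j,q)\le h(\{0\})+q\lambda\le\frac{6\psi\Delta m}{\kappa}. \tag{7}$$

For j ≤ J, Hoeffding's inequality shows that some nonzero vector has an image of weight below q/4 with probability at most 2^j e^{−q/8} ≤ 1/2. Outside this event, C_{j,q} has 2^j points at pairwise travel distance at least (q/4)^θ ≥ Δ/8. Thus G(j,q) ≥ 2^jΔ/16. Substituting into (7) gives

$$\psi\ge\frac{J\kappa}{96m}=\Omega(\theta\log m).$$

Since n = 2^m, the theorem follows. ∎

## Conclusion

In bounded doubling dimension, an α-submodular routing cost is a tree cost up to a factor O(1/α), and this dependence on α is optimal. In the same setting, one tree is nearly as accurate as the best submodular approximation. In unrestricted metrics, α = 1 characterizes the Kalmanson metrics, while no fixed α < 1/2 keeps the cost within a constant factor of a submodular function.

Three questions remain open. We do not know whether the factor log(2ψ) in Theorem 1 is needed. Our proof does not give a polynomial-time algorithm for finding the tree. Finally, we do not know whether α > 1/2 implies a bounded submodularity gap in every metric.

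## Appendix

### Building Blocks

Part (ii) below is standard; see Talwar (2004). Part (iii) uses the cost allocation of Bird (1976).

**Lemma 5.**

*(i) If each z ∈ Z ⊆ V has distance at least σ_z from all other points of Z ∪ {r}, then Σ_{z∈Z} σ_z ≤ c_R(Z).*

*(ii) Under (1), a point z and at most m further points within distance R of z can be joined by a tree of length at most 8Rm^{1−1/D}.*

*(iii) If a random set Y ⊆ Z contains each point of Z with probability at least p, then E c_R(Y) ≥ (p/2)c_R(Z).*

*(iv) If g is α-submodular and A_k ⊆ B_k for each k, then*

$$g\Big(\bigcup_kB_k\Big)-g\Big(\bigcup_kA_k\Big)\le\frac1\alpha\sum_k\big[g(B_k)-g(A_k)\big].$$

*Proof.* (i) The tour edge leaving z has length at least σ_z.

(ii) By (1), any j ≥ 2 points in the ball include two at distance at most 4Rj^{−1/D}. Join such a pair, discard one of its points, and repeat. Since D ≥ 2, the total length is at most

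$$4R\sum_{j=2}^{m+1}j^{-1/D}\le8Rm^{1-1/D}.$$

(iii) Root a minimum spanning tree of Z ∪ {r} at r, and let w_z be the length of the edge above z. Any spanning tree of Y ∪ {r}, together with the edges above the points of Z ∖ Y, connects Z ∪ {r}. By minimality, c_R(Y) ≥ MST(Y ∪ {r}) ≥ Σ_{z∈Y} w_z. Take expectations and use Σ_{z∈Z} w_z ≥ c_R(Z)/2.

(iv) Starting from ⋃A_k, add the elements of each B_k ∖ A_k one at a time. Each increment is at most 1/α times the corresponding increment in passing from A_k to B_k. For an element that is already present, this follows from monotonicity. ∎

### Proof of Lemma 2

We bound the two terms of y_Q separately.

*The spanning trees.* Every Q ∈ W_t has τ(Q) ≥ t. It therefore suffices to show, for each t, that

$$\sum_{Q\in W_t}\mathrm{MST}(X_{t,Q})\le2^{O(D)}c_R(\Gamma_t). \tag{8}$$

Represent an optimal tour of Γ_t by an oriented circle of length c_R(Γ_t). For Q ∈ W_t and x ∈ X_{t,Q}, take the arc that starts at x and ends after length ρ_Q or at the next point of X_{t,Q}, whichever comes first. For fixed Q these arcs have disjoint interiors. Since X_{t,Q} has diameter at most 6ρ_Q, the distance from x to the next point is at most six times the length of its arc. Hence MST(X_{t,Q}) is at most six times the total length of the arcs of Q.

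Suppose a point of the circle lies in arcs of both Q and Q′ ∈ W_t, with ρ_{Q′} ≤ ρ_Q. The starting points of these two arcs are within ρ_Q of each other, so d(z_Q, z_{Q′}) ≤ 7ρ_Q. By (2),

$$130\rho_{Q'}\ge d(z_{Q'},\Gamma_{t-1})\ge57\rho_Q,$$

and hence ρ_{Q′} ∈ {ρ_Q, ρ_Q/2}. Taking Q to be a cell of largest scale covering the point, (1) shows that only 2^{O(D)} cells cover it. This proves (8).

*The links.* It remains to prove

$$\sum_{Q\in W}2^{-\tau(Q)}\rho_Q\le2^{O(D)}\sum_{s\ge1}2^{-s}c_R(\Gamma_s). \tag{9}$$

For z ∈ V, put σ(z) = d(z, Γ_{τ(z)−1}) > 0. For Q ∈ W, define the 1-Lipschitz function

$$\gamma_Q(z)=\max\{0,\ 64\rho_Q-d(z,z_Q)\}.$$

Choose w = w_Q ∈ U to maximize 2^{−τ(w)}γ_Q(w)². By the definition of τ(Q),

$$2^{-\tau(w)}\gamma_Q(w)^2\ge2^{-\tau(Q)}(32\rho_Q)^2 .$$

In particular, d(w, z_Q) < 64ρ_Q. Take any t with Q ∈ W_t. Then (2) gives τ(w) ≥ t, and so

$$\sigma(w)\le d(w,\Gamma_{t-1})\le194\rho_Q.$$

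By maximality, every z ∈ Γ_{τ(w)−1} has γ_Q(z) ≤ γ_Q(w)/√2. The Lipschitz property then gives σ(w) ≥ γ_Q(w)/4. Consequently,

$$2^{-\tau(Q)}\rho_Q\le2^{-\tau(w_Q)}\,\frac{\sigma(w_Q)^2}{\rho_Q}. \tag{10}$$

Fix s ≥ 1. Scan the sites with τ = s in nonincreasing order of σ. Keep w if d(w, u) > σ(u)/2 for every previously kept u. Each kept site u is at distance at least σ(u)/2 from r and from the other kept sites. By Lemma 5(i),

$$\sum_{u\text{ kept}}\sigma(u)\le2c_R(\Gamma_s). \tag{11}$$

Every w with τ(w) = s has a kept site u with σ(w) ≤ σ(u) and d(w, u) ≤ σ(u)/2. On these sites σ is the distance to Γ_{s−1}, so we also have σ(u) ≤ 2σ(w).

Assign each Q ∈ W with τ(w_Q) = s to such a site u for w_Q. Then

$$\rho_Q\ge\sigma(u)/388,\qquad d(z_Q,u)\le258\rho_Q .$$

By (1), at most 2^{O(D)} cells of each scale are assigned to u. Summing the geometric series over scales gives

$$\sum_{Q\text{ assigned to }u}\frac{\sigma(w_Q)^2}{\rho_Q}\le2^{O(D)}\sigma(u).$$

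Combining this with (10) and (11), and summing over s, proves (9). Together, (8) and (9) prove the lemma. ∎
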